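# The Optimal Number of Micro-Batches in Finite-Precision Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Micro-batch SAM (mSAM) splits a batch of $B$ examples into $m$ shards and perturbs the weights separately on each. In experiments, its accuracy first improves with $m$ and then stalls or declines. We determine the best $m$ in a model of differentiable learning where clipped gradients are rounded to precision $\tau$ in a worst-case manner, the architecture and initialization can be designed freely, and examples carry random bits. For realizable finite classes of VC dimension above $B$, we find the minimax test error for every $m$, up to factors logarithmic in the model size and training time. When $\tau^{-2}\ll B\ll\tau^{-4}$, SGD, SAM and per-example SAM all have constant minimax error. In contrast, mSAM with $m\asymp\min\{\tau B,\tau^{-2}\}$ attains error of order $\tau^4B$, which is optimal over $m$. In the same model, we show that the problems mSAM learns efficiently are the PAC, the replicable, or the statistical-query learnable ones, depending on how the batch is split. In particular, at a polynomial batch size, an intermediate $m$ learns parities in polynomial time while the other three methods need exponential resources.

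## 1 Introduction

What an over-parameterized network learns depends on the algorithm that trains it. Sharpness-Aware Minimization (SAM) [2] changes stochastic gradient descent (SGD) by evaluating the gradient at weights that have first been moved uphill. The uphill move depends on the batch, so the update is no longer an average over examples. Splitting the batch into $m$ micro-batches, each with its own move, therefore gives a different algorithm, mSAM.

Behdin et al. [1] treat $m$ as a hyper-parameter. They find that mSAM outperforms SAM, but that raising $m$ beyond about 32 on CIFAR-100 helps little or hurts. They leave open a theoretical account of this behavior, and the relation between the best $m$ and the batch size. They also ask what micro-batching offers for non-linear gradient aggregation in general.

We study these questions through the information that an update can carry. With $b=B/m$, an mSAM step takes two averages: one over the $b$ examples of a micro-batch, and one over the $m$ micro-batches. At finite precision, a long average loses its individual terms. SAM and per-example SAM each contain an average of length $B$. An intermediate $m$ shortens both averages, and the second pass through the network can re-encode the first average before the second is taken.

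**Related Work:** The benefit of small micro-batches was observed in [2, 3]. It has been analyzed through linear stability [1] and stochastic differential equations [5]. Wen et al. [4] identify the sharpness measures reduced by full-batch and by single-example SAM. Separations between SAM-type methods and SGD are known for particular data models [6, 7]. These works do not identify an optimal intermediate $m$.

The closest work is that of Abbe, Kamath, Malach, Sandon and Srebro [9], which builds on [8]. They show that SGD at precision $\tau$ can simulate any PAC learner when $B\tau<1/8$. They also show that it is confined to statistical queries (SQ) [10] when $B\tau^2$ exceeds a logarithmic factor. We adapt their model, their use of saturated units to run circuits, and their reduction to SQ.

We borrow several other tools. The $k$-wise SQ model is from [11, 12], and replicable learning is from [13]. Our decoder combines reconstruction from noisy Hadamard sums [14, 15] with an error-correcting code [16], and our micro-batch addresses are random-projection hashes [17]. Hiding a rare sub-population is a standard device in learning with malicious errors [18]. The benefit of corruptions being confined to whole batches appears in [19].

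**Our Contributions:** All results concern the model of Section 2, with designed architectures and, unless stated otherwise, worst-case rounding.

- For realizable finite classes of VC dimension above $B$, we give upper and lower bounds on the test error of mSAM for every split of the batch. They match up to logarithmic factors (Theorems 3.1 and 3.2).
- We deduce that $m\asymp\min\{\tau B,\tau^{-2}\}$ is optimal up to such factors. This choice raises the largest usable batch size from about $\tau^{-2}$ to about $\tau^{-4}$ (Corollary 3.1).
- We characterize efficient learning by mSAM when $b$ and $m$ are powers of $1/\tau$, away from the critical exponents (Theorem 4.1). This gives an exponential separation on parities. A weaker separation holds under ordinary stochastic rounding (Corollary 4.1).

## 2 Algorithm

Examples $(x,y)\in\{\pm1\}^d\times\{\pm1\}$ are drawn independently from a distribution $D$. Each also carries a fresh string $\xi$ of uniform bits, its *tag*, which the model may read as it would a dropout mask. A *model* is a function $f(w;x,\xi)$, differentiable in $w\in\mathbb R^p$, together with a distribution of initial weights.

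Let $g(w;z)$ be the gradient of $\frac12(f-y)^2$ on the example $z$, clipped entrywise to $[-1,1]$. Let $g_S(w)$ be its mean over a list $S$.

The precision is $\tau=1/Q$ for an integer $Q\ge2$. A *rounding* of a vector is any vector with entries in $\tau\mathbb Z$ at $\ell_\infty$ distance less than $\tau$ from it. Thus zero is always rounded to zero. One step of mSAM draws fresh micro-batches $S_1,\dots,S_m$ of size $b$ and computes

$$
\hat g_j=\operatorname{round}\big(g_{S_j}(w)\big),\qquad
\hat\epsilon^{(j)}=\rho\,\frac{\hat g_j}{\|\hat g_j\|_2},\qquad
w\leftarrow w-\eta\operatorname{round}\Big(\frac1m\sum_{j=1}^m g_{S_j}\big(w+\hat\epsilon^{(j)}\big)\Big), \tag{1}
$$

with $\hat\epsilon^{(j)}=0$ if $\hat g_j=0$. This is the normalized update of [1, 2], with clipping and rounding added. SAM is the case $m=1$, and per-example SAM is the case $m=B$. SGD is SAM without the perturbation.

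A *rounding rule* selects the roundings. It may be randomized and may depend on $D$ and on everything drawn so far. The *error* after $T$ steps is the expected misclassification probability of $\operatorname{sign}f$, maximized over rules. Our worst-case lower bounds use only roundings within $3\tau/4$, the convention of [9]. They hold for all $\eta$ and $\rho$. Our upper bounds hold for any fixed rational $\eta,\rho\in(0,1)$.

A *network* is a model given by a feed-forward graph with a linear output and one trainable weight per edge. Its initial weights are rational and are sampled by a circuit, whose size counts toward the size of the network. All hidden units use one fixed $C^1$ piecewise-cubic activation $\sigma$, with rational coefficients, such that

$$
\sigma(t)=0\ \ (t\le-2),\qquad \sigma(t)=t\ \ (|t|\le1),\qquad \sigma(t)=1\ \ (t\ge2).
$$

Throughout, $C$ denotes a sufficiently large absolute constant.

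## 3 Justification of an Intermediate Number of Micro-Batches

We first describe what one step can transmit, and then turn this into bounds on test error. Proofs are in Appendix A.

### 3.1 Analysis of One Step

A *program* has a random string $r$ and runs for $T$ rounds, each on fresh micro-batches. It has a feature map $\Phi$ with values in $\{\pm1\}^{p_0}$, and $\hat g_j$ is a rounding of $-\frac1b\sum_{S_j}y\,\Phi(x,\xi)$. We also allow *blind* programs, in which $p_0=1$ and $\hat g_j=1$. The *message* $a_t$ of round $t$ is a rounding of

$$
\frac1B\sum_{j:\,\hat g_j\ne0}\ \sum_{(x,y,\xi)\in S_j}\operatorname{clip}(c_t-y)\;
\phi_t\Big(r,\,a_{<t},\,\frac{\hat g_j}{\|\hat g_j\|_\infty},\,x,\,\xi\Big). \tag{2}
$$

Here $\phi_t$ takes values in $\{-1,0,1\}^q$, and $c_t\in[-2,2]\cap\tau\mathbb Z$ is fixed in advance. The choice $c_t=2$ gives every example weight 1. The program outputs a classifier $h(r,a_1,\dots,a_T,x)$.

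**Lemma 3.1.** *Suppose $\Phi$, the $\phi_t$ and $h$ are computed by Boolean circuits of total size $s$. There is a network of size $\operatorname{poly}(s,T,Q)$ on which $T$ steps of mSAM execute the program and end with the classifier $h$, provided that every message is nonzero. Only $O(T(p_0+q))$ of its weights ever have a nonzero gradient.*

The next lemma recovers most terms of a noisy sum. It does not need to know the scale of the sum, which the normalization in (1) removes.

**Lemma 3.2.** *There is an absolute constant $K\ge4$ with the following property. For every $L$ and every power of two $M$, there are a map $\Psi:[M]\times\{\pm1\}^L\to\{\pm1\}^{O(ML)}$ and a decoder, both of polynomial size. Let $G=\sum_{i=1}^N y_i\Psi(k_i,x_i)$, with signs $y_i$ and distinct addresses $k_i$, and let $\|G'-G\|_\infty\le\Delta$. Given $N$ and any positive multiple of $G'$, the decoder returns the multiset of pairs $(x_i,y_i)$ with at most $K\Delta^2$ of them replaced. If $\Delta<\sqrt N$, then $G'\ne0$.*

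We apply it once to each of the two averages.

**Lemma 3.3.** *Let $K\tau^2b\le1$. There is a $T$-round program of size $\operatorname{poly}(d,B,Q,T,1/\delta)$, with no random string, for which the following holds with probability at least $1-\delta$, for all roundings. Every message is nonzero and can be decoded into $m$ lists. After reordering, for all but $K\tau^2m^2$ indices $j$, list $j$ is $S_j$ with at most $K\tau^2b^2$ examples replaced.*

### 3.2 Application to SGD, SAM and mSAM

The test error is governed by the function

$$
R_t(b,m)=\min\Big\{1,\;\; t^2b\,\mathbf 1[tb\ge1]\;+\;\frac{t^2m}{b}\,\mathbf 1[tm\ge1]\;+\;\mathbf 1[t^2m\ge1]\Big\}, \tag{3}
$$

which is nondecreasing in $t$. The first term is the mass of a sub-population that can be hidden in the inner average. The second is the mass that can be hidden in the outer average. It is divided by $b$ because every micro-batch that meets the sub-population must be hidden. The third term records that a long enough outer average hides all micro-batches.

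We call $D$ *realizable* by a class $\mathcal H$ if some member of $\mathcal H$ has zero error on it.

**Theorem 3.1.** *Let $\mathcal H$ be a finite class and $\delta\in(0,1)$. For all $b$, $m$ and $\tau$, there is a model with $p,T\le\operatorname{poly}(d,\log|\mathcal H|,B,Q,1/\delta)$ on which mSAM has error at most*

$$R_{C\tau}(b,m)+\delta$$

*for every realizable $D$. If $\mathcal H$ is the class of all Boolean functions on $n$ given points, the model can be a network of size $\operatorname{poly}(d,n,B,Q,1/\delta)$.*

For a general class, the theorem bounds the number of parameters but not the cost of evaluating the model. The converse holds for every model, whatever that cost.

**Theorem 3.2.** *Let $\mathcal H$ have VC dimension greater than $B$. Take any model with $p$ parameters and any $T$, and put $\Lambda=\log(128\,mpT)$. There is a realizable $D$ on which mSAM has error at least*

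$$\tfrac18\,R_{\tau/(16\Lambda)}(b,m).$$

*SGD obeys the same bound with $(b,m)=(B,1)$.*

The two bounds differ by a constant factor, the arbitrarily small $\delta$, and a logarithmic rescaling of $\tau$. For all Boolean functions on $B+1$ points, they match in this sense for networks of polynomial size.

### 3.3 Implications on the Choice of $m$

**Corollary 3.1.** *Let $B\ge Q^2$, with $B$ and $Q$ powers of two.*

*(a) In Theorem 3.1, some $m\asymp\min\{\tau B,\tau^{-2}\}$ gives error $O(\tau^4B)+\delta$.*

*(b) In Theorem 3.2, put $t=\tau/(16\log(128BpT))$ and suppose $t^2B\ge1$. Then every $m$ has worst-case error at least $\frac18\min\{1,t^4B\}$. SGD, SAM and per-example SAM have worst-case error at least $\frac18$.*

Table 1 traces the error as $m$ grows. The best split keeps the micro-batch size near $1/\tau$ until $B$ reaches $\tau^{-3}$. After that it keeps the number of micro-batches near $\tau^{-2}$.

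| Number of micro-batches | Minimax test error |
|---|---|
| $m\lesssim\tau^2B$ (includes SAM) | constant |
| $\tau^2B\lesssim m\lesssim\min\{\tau B,\tau^{-2}\}$ | $\tau^2B/m$ |
| $\tau B\lesssim m\lesssim\tau^{-2}$ (if $B\lesssim\tau^{-3}$) | $\tau^2m^2/B$ |
| $m\gtrsim\tau^{-2}$ (includes per-example SAM) | constant |

*Table 1: The function (3) for $\tau^{-2}\ll B\ll\tau^{-4}$, ignoring constants and logarithms.*

## 4 A Deeper Investigation of mSAM

Once $B\gg\tau^{-4}$, no split learns every class. We now ask which problems remain learnable, and we require all computations to be efficient. Proofs are in Appendix B.

**Micro-batches as queries:** A *$k$-wise SQ algorithm* chooses functions $\psi$ of $k$ examples, possibly randomized, with values in $[-1,1]$. It receives $\mathbb E_{D^k}\psi$ up to a tolerance $\gamma\le1$. Its error is taken over the worst valid answers. Ordinary SQ is the case $k=1$.

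**Lemma 4.1.** *Each of the following simulations increases the error by at most $\delta$.*

*(a) If $k\le b$, mSAM simulates any $k$-wise SQ algorithm of circuit size $s$ and tolerance $\gamma\ge C(\tau+k\tau^2b)$. The network size and $T$ are $\operatorname{poly}(s,d,b,Q,1/\delta)$, independently of $m$.*

*(b) For all $b$ and $m$, the same holds for ordinary SQ algorithms with $\gamma\ge C\tau$.*

*(c) Put $\Lambda=\log(4mpT/\delta)$. If $\tau^2m\ge128\Lambda$, then mSAM on any model is simulated by $pT$ $b$-wise queries of tolerance $\tau/16$. If $\tau^2b\ge128\Lambda$, it is simulated by $2pT$ ordinary queries of that tolerance, and so is SGD with $b=B$. For networks, these simulations are efficient.*

The first statement in (c) uses only that the update averages $m$ bounded functions of the micro-batches. By (a) with $k=b$, mSAM at fine enough precision can therefore imitate any efficient non-linear aggregation rule of this form, when $m$ is large.

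**Which problems does mSAM solve?** A *problem* is a sequence of families of distributions, indexed by $d$. An algorithm solves it efficiently if it has error at most $\varepsilon$ on every member, using circuits of size $\operatorname{poly}(d/\varepsilon)$. For SQ algorithms, the inverse tolerance must also be polynomial. A sample-based (PAC) algorithm is *replicable* if two runs with the same random string and independent samples give the same output with probability at least $1-\varepsilon$.

Let $b=\lceil Q^\alpha\rceil$ and $m=\lceil Q^\mu\rceil$ for constants $\alpha,\mu\ge0$. We say that mSAM solves a problem if, for every $Q$ above some polynomial in $d/\varepsilon$, it reaches error $\varepsilon$ with network size and $T$ polynomial in $Q$.

**Theorem 4.1.** *The problems that mSAM solves are exactly those solved efficiently by*

*(a) PAC algorithms, if $\alpha<2$ and $\mu<2$;*

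*(b) replicable algorithms, if $0<\alpha<2<\mu$;*

*(c) ordinary SQ algorithms, if $\alpha>2$, or if $\alpha=0$ and $\mu>2$.*

We do not prove that the classes in (a) and (b) differ. Parities separate both from the class in (c).

**An exponential separation:** For $A\subseteq[d]$, let $D_A$ have uniform $x$ and label $\chi_A(x)=\prod_{i\in A}x_i$.

**Corollary 4.1.** *Let $Cd\le Q\le2^{d/16}$ and $Cd^2Q^2\le B\le2^{d/2}$.*

*(a) If $d+2\le b\le Q^2/(Cd)$, mSAM learns every $D_A$ to error $0.01$. The network size and $T$ are $\operatorname{poly}(Q)$, independently of $B$.*

*(b) If $b\le d/2$ or $b\ge CdQ^2$, every model with $pT\le2^{d/4}$ has error at least $\frac12-2^{-\Omega(d)}$ on some $D_A$. This covers SAM and per-example SAM, and it also holds for SGD.*

*(c) Suppose instead that all entries are rounded by independent unbiased stochastic rounding. Then (a) still holds. SGD, SAM and per-example SAM have error at least $0.4$ on some $D_A$ whenever $pT\le\sqrt B/(100Q)$.*

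For example, (a) and (b) apply with $Q=\Theta(d)$ and $B=\Theta(d^4)$. Part (c) needs no adversary. It gives a gap of any desired polynomial degree when $B$ is a large enough polynomial.

## 5 Discussion

In this model, the rise and fall of accuracy with $m$ is a property of the update (1) that no architecture of subexponential size and training time can avoid on the hard distributions. The two sides of the curve have different causes. Too few micro-batches overload the ascent average, and too many overload the descent average. Flatness plays no part in the argument.

The scope is limited in three ways. The upper bounds use designed networks, tags and clipping, so they describe what mSAM can do rather than what it does on standard architectures. The lower bounds with logarithmic dependence on $p$ use worst-case rounding. Finally, we report no experiments and do not claim that precision explains the curves in [1]. With 32-bit arithmetic, our thresholds lie far beyond practical batch sizes. Whether they appear when standard networks are trained with coarsely quantized gradients is open.

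## A Proofs of the results in Section 3

**Proof of Lemma 3.1:** The network has four kinds of units.

*Registers.* For each round $t$ there are weights $u_t\in\mathbb R^{p_0}$ and $v_t\in\mathbb R^q$, initially zero. Each entry lies on an edge from the constant input to a unit of its own. The entries will stay in $[-1,1]$, so each such unit outputs its weight, with derivative 1.

*Logic units.* These have pre-activation of absolute value at least 3 at every point visited. They output 0 or 1, and no gradient passes through them. The unit $\sigma(9-6a-6a')$ computes NAND, and $\sigma(3x_i)$ reads an input bit. A random initial weight $\pm3$ on the constant input supplies a bit of $r$.

Logic units can also read the registers. At every point visited, $v_t$ will have entries in $\eta\tau\mathbb Z$, so thresholds at the midpoints of this grid determine it. The vector $u_t$ will either have entries in $\eta\tau\mathbb Z$, or equal $\rho\hat g_j$ divided by a positive number at most $\sqrt{p_0+1}$. Hence, for integers $|i|,|i'|\le Q$, the quantity $iu_{t,l}-i'u_{t,l'}$ is either at most 0 or at least

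$$\gamma_0=\frac{\tau\min\{\eta,\rho\}}{p_0+1}.$$

Thresholds at $\gamma_0/2$ thus determine whether $u_t=0$ and, at a perturbed point, the vector $\hat g_j/\|\hat g_j\|_\infty$. All these thresholds are scaled to be saturated.

Define the current round as the least $t$ with $v_t=0$. The logic units compute it, recover the earlier messages $a_{t'}=-v_{t'}/\eta$, and evaluate the program's circuits.

*Gates.* For each register unit $U$ and each sign, there is a unit $\sigma(U-4G)$ joined to the output with that sign as its weight. Here $G$ is a logic unit, and the gate is *open* if $G=0$. Only gates of the current round $t$ are opened:

- If $u_t=0$, open the gate of $u_{t,l}$ whose sign is $\Phi_l$. A blind program uses $\Phi=1$.
- If $u_t\ne0$, open the gate of $v_{t,l}$ whose sign is $\phi_{t,l}$, unless $\phi_{t,l}=0$.

A closed gate has value 0 and derivative 0. An open gate has $U=G=0$, value 0 and derivative 1. So the three edges at a gate always have zero gradient. The derivative of $f$ in a register weight is the sign of its open gate, or 0 if it has none.

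*Offsets.* A logic unit with output weight $c_t$ is on exactly when the current round is $t$ and $u_t\ne0$. In a blind program, another with output weight 2 is on exactly when the current round is $t$ and $u_t=0$. Two last logic units, with output weights $\pm1$, produce $h$ once all $v_t$ are nonzero. They are off before then.

We argue by induction on $t$. At the start of round $t$ we have $u_t=v_t=0$. In a program that is not blind, $f=0$, and the gradient is $-y\Phi$ on $u_t$ and zero elsewhere. In a blind program, $f=2$, and the clipped gradient is 1 on $u_t$ and on one offset weight. In both cases, the perturbation sets $u_t$ to a multiple of $\hat g_j$ of the stated form.

If $\hat g_j\ne0$, then $f=c_t$ at the perturbed point. The clipped gradient there is $\operatorname{clip}(c_t-y)\phi_t$ on $v_t$, and it vanishes on all other weights except the offset weight $c_t$. If $\hat g_j=0$, there is no perturbation, and micro-batch $j$ contributes only to $u_t$.

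The update therefore sets $v_t=-\eta a_t$, where $a_t$ is a rounding of (2). The only other weights it can change are $u_t$ and the offset weight $c_t$, and these do not affect $f$ in later rounds. Each register is updated at most once, by at most $\eta$ per entry. Since $a_t\ne0$, the next round begins. ∎

**Proof of Lemma 3.2:** By [16], there are an absolute constant $\kappa>0$ and a code $E:\{\pm1\}^L\to\{\pm1\}^{L_1}$ with $L_1=O(L)$ that can be encoded, and decoded from fewer than $\kappa L_1$ errors, in polynomial time. Let $\bar E(x)$ be $L_1$ ones followed by $E(x)$. Let $W$ be the $M\times M$ Hadamard matrix, and set $\Psi(k,x)_{s,l}=W_{s,k}\bar E(x)_l$.

Then $G=WA$, where row $k_i$ of $A$ is $y_i\bar E(x_i)$ and all other rows are zero. Put $A'=W^\top G'/M$. Write $|\cdot|$ for the root mean square of the entries. Orthogonality gives

$$|G|^2=N,\qquad \sum_k|A'_k-A_k|^2=|G'-G|^2\le\Delta^2.$$

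In particular, $G'\ne0$ when $\Delta<\sqrt N$.

Let $\mu_k$ be the mean of the first half of $A'_k$. The decoder selects the $N$ rows with largest $|\mu_k|$. For each, it sets $y=\operatorname{sign}\mu_k$ and decodes $x$ from $y$ times the signs of the second half. This procedure is invariant under positive scaling.

Call a row *bad* if $|A'_k-A_k|^2\ge\min\{1/8,\kappa/2\}$. There are $O(\Delta^2)$ bad rows. In any other row, $\mu_k$ is at distance less than $1/2$ from its true value in $\{0,\pm1\}$. If that row is occupied, it also has fewer than $\kappa L_1$ wrong signs in its second half, so it is decoded correctly when selected.

Pair the unselected occupied rows with the selected empty rows. Each pair contains a bad row. The number of lost items is thus at most twice the number of bad rows. ∎

**Proof of Lemma 3.3:** Each tag supplies a uniform address $k\in[M]$, where $M\ge Tmb^2/\delta$ is a power of two. It also supplies $J=\lceil22\log(Tm^2/\delta)\rceil$ uniform signs $\zeta_1,\dots,\zeta_J$. Take

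$$\Phi=(\Psi(k,x),\zeta_1,\dots,\zeta_J).$$

With probability at least $1-\delta/2$, the addresses within every micro-batch are distinct. Apply Lemma 3.2 to the first block of $-b\hat g_j$, with $\Delta=\tau b\le\sqrt b/2$. It shows that $\hat g_j\ne0$, and that the direction of $\hat g_j$ determines a list $\hat S_j$ with at most $K\tau^2b^2$ replacements.

Next, each micro-batch needs an address of its own. The roundings must not be able to force these addresses to collide. Let the address $k'_j\in\{0,1\}^J$ record which of the last $J$ entries of $\hat g_j$ are positive.

Before rounding, these entries are $X/b$, where the $X$ are independent sums of $b$ uniform signs. If $X\le0$, every rounding is nonpositive. If $X\ge\sqrt b/2$, every rounding is positive, because $\tau b\le\sqrt b/2$. The first event has probability at least $1/2$. The second has probability at least $3/32$, by the Paley–Zygmund inequality and $\mathbb EX^4\le3b^2$.

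Two micro-batches are therefore forced to differ in a given address bit with probability at least $3/64$, independently across bits. With probability at least $1-\delta/2$, the $m$ addresses are distinct in every round, for all roundings.

Let $\Psi'$ be the map of Lemma 3.2 for $2^J=\operatorname{poly}(Tm/\delta)$ addresses and strings of length $b(d+1)$. Set $c_t=2$ and $\phi_t=(\Psi'(k'_j,\hat S_j),1)$. The last coordinate makes $a_t$ nonzero. The first block of $ma_t$ is within $\tau m$ of $\sum_j\Psi'(k'_j,\hat S_j)$. Lemma 3.2 recovers all but $K\tau^2m^2$ of the lists. ∎

**Proof of Theorem 3.1:** Take $C^2\ge32K$. We may assume $R_{C\tau}(b,m)<1$, which implies $C^2\tau^2b<1$ and $C^2\tau^2m<1$. Put

$$e=\lfloor K\tau^2b^2\rfloor,\qquad \nu=\frac{\lfloor K\tau^2m^2\rfloor}{m}\le\frac1{32},\qquad \delta'=\frac\delta{16}.$$

Run the program of Lemma 3.3, with failure probability $\delta'$, to obtain $N=Tm$ lists. All but $\nu N$ of them are *good*, meaning that they have at most $e$ replacements. We choose a hypothesis $\hat h\in\mathcal H$ with the following property:

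$$\hat h\text{ makes at most }4e\text{ mistakes on each list, apart from at most }4\nu N\text{ lists.}\tag{4}$$

The target has this property, so exhaustive search finds such an $\hat h$. By Lemma 3.1, we can freeze the weights that never have a nonzero gradient. This leaves polynomially many parameters, however large the search circuit is.

When $\mathcal H$ consists of all functions on $n$ points, a linear program replaces the search. Ignore entries outside those points. Say that two entries *conflict* if they have the same $x$ and opposite labels. Find nonnegative variables $\alpha_j$ for the lists and $\beta_i$ for the entries such that:

- $\sum_j\alpha_j\le\nu N$;
- the $\beta_i$ in each list sum to at most $e$;
- $\alpha_j+\beta_i+\alpha_{j'}+\beta_{i'}\ge1$ whenever entry $i$ of list $j$ conflicts with entry $i'$ of list $j'$.

This is feasible: put 1 on the lists that are not good and on the mislabeled entries of good lists. Delete all lists and entries whose variable is at least $1/4$. No conflict remains, and any function consistent with the remaining entries satisfies (4). All circuits now have polynomial size.

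By (4), $\hat h$ makes more than $5e$ mistakes on at most $5\nu N$ of the true micro-batches. Choose $T$ so that $N\ge\log(|\mathcal H|/\delta')/\delta'^2$, and let $\varepsilon$ be the error of $\hat h$. Hoeffding's inequality and a union bound over $\mathcal H$ give, with probability at least $1-\delta'$,

$$\Pr[\operatorname{Bin}(b,\varepsilon)>5e]\le5\nu+\delta'\le\tfrac14 .$$

Suppose $e\ge1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence $\lfloor b\varepsilon\rfloor\le5e$, and $\varepsilon\le6e/b\le6K\tau^2b$. Also $C\tau b\ge1$ in this case, so the first term of $R_{C\tau}$ covers the error.

Suppose $e=0$. Then $(1-\varepsilon)^b\ge1-5\nu-\delta'$, so $\varepsilon\le(10\nu+2\delta')/b$. Moreover $10\nu/b\le10K\tau^2m/b$, and $\nu=0$ unless $C\tau m\ge1$. The second term of $R_{C\tau}$ covers this part of the error.

Adding the two failure probabilities gives error at most $R_{C\tau}(b,m)+4\delta'$. ∎

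**Proof of Theorem 3.2:** Let $\mathcal H$ shatter $x_0,x_1,\dots,x_n$, with $n\ge B$. Draw labels $\lambda\in\{\pm1\}^n$ uniformly. The distribution $D_\lambda$ puts mass $1-\theta$ on $(x_0,+1)$ and mass $\theta/n$ on each $(x_i,\lambda_i)$. We call the latter examples *rare*, and we choose $\theta$ in Step 3.

*Step 1: concentration.* A *unit* is a list of $k$ independent examples, where $k$ is 1 or $b$. It is rare if it contains a rare example. For a function $\psi$ of a unit with values in $[-1,1]$, let $V(\lambda)$ be its mean over rare units, and let $\bar V=\mathbb E_\lambda V$.

Let $U_1,\dots,U_h$ be rare units, independent given $\lambda$, with $h\le n'=\lfloor n/k\rfloor$. We claim that, over $\lambda$ and the units,

$$\Pr\Big[\Big|\sum_{i=1}^h\psi(U_i)-h\bar V\Big|>2\sqrt{2h\Lambda}\Big]\le4e^{-\Lambda}.\tag{5}$$

Given $\lambda$, the sum is within $\sqrt{2h\Lambda}$ of $hV$ except with probability $2e^{-\Lambda}$. To control $V$, we use Hoeffding's blocking argument [20].

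Draw the *pattern* of a rare unit: which positions are rare, and which of these hold the same point. Cut a random permutation of $[n]$ into $n'$ blocks of length $k$, and fill the pattern from each block. Each resulting unit has the right law. For a fixed pattern and permutation, the $n'$ units involve disjoint labels.

So $V$ is an average of means of $n'$ independent functions of $\lambda$, each with values in $[-1,1]$. Jensen's inequality and Hoeffding's lemma give

$$\mathbb E\,e^{s(V-\bar V)}\le e^{s^2/(2n')}\qquad\text{for all real }s.$$

Thus $h|V-\bar V|\le h\sqrt{2\Lambda/n'}\le\sqrt{2h\Lambda}$ except with probability $2e^{-\Lambda}$. This proves (5).

*Step 2: runs that ignore the labels.* We define two surrogate runs. Both round to the nearest grid point.

- The *inner* surrogate has $k=1$ and $N_0=b$. In every micro-batch gradient, for ascent and for descent, it replaces the gradient of each rare example by the corresponding vector of means $\bar V$.
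- The *outer* surrogate has $k=b$ and $N_0=m$. It views $g_{S_j}(w+\hat\epsilon^{(j)})$, with nearest rounding in the ascent, as a function of $S_j$. It replaces this function by its vector of means $\bar V$ whenever $S_j$ is rare.

Each surrogate depends only on the initialization, on which units are rare, and on the contents of the other units. Condition on these. Then $\lambda$ is still uniform, the rare units are independent given $\lambda$, and all weights visited by the surrogate are fixed. Also $N_0\le n'$, since $n\ge B$.

Suppose that each average of $N_0$ units contains at most

$$h_0=\frac{\tau^2N_0^2}{128\Lambda}$$

rare units. By (5), each coordinate of each such average is changed by at most $2\sqrt{2h_0\Lambda}/N_0=\tau/4$. There are at most $2mpT$ coordinates in total, so this fails with probability at most $8mpTe^{-\Lambda}=1/16$.

When it holds, every rounding made by the surrogate is within $3\tau/4$ of the true gradient. Let the rounding rule follow the surrogate for as long as this is so, and round to the nearest grid point afterwards.

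*Step 3: the choice of $\theta$.* Put $t=\tau/(16\Lambda)$, so that $h_0=2\Lambda t^2N_0^2$. There is one case for each term of (3).

- If $tb\ge1$, use the inner surrogate with $\theta=\min\{1,t^2b\}$.
- If $tm\ge1$, use the outer surrogate with $\theta=\min\{1,t^2m/b\}$.
- If $t^2m\ge1$, use the outer surrogate with $\theta=1$.

In the third case, $h_0\ge m$, so the bound on the number of rare units always holds. In the first two cases, that number is binomial with mean at most $t^2N_0^2\le h_0/6$, and $h_0\ge2\Lambda$. By the Chernoff bound, it exceeds $h_0$ with probability at most $2^{-h_0}\le e^{-\Lambda}$. A union bound over at most $mT$ groups of units costs at most $1/128$.

The true run therefore equals the surrogate with probability at least $7/8$. The surrogate's output is independent of $\lambda$, so on average it misclassifies half of the rare points. For some $\lambda$, the error of the true run is at least $\theta(1/2-1/8)=3\theta/8$. If $R_t(b,m)>0$, the largest available $\theta$ is at least $R_t(b,m)/3$, which gives the bound. For SGD, use the inner surrogate with no perturbation. ∎

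**Proof of Corollary 3.1:** (a) Put $t=C\tau$, with $C$ a power of two. If $t>1/2$, then $\tau^4B\ge\tau^2$ is bounded below by a constant and the claim is trivial. Otherwise take

$$b=\max\{1/(2t),\,2t^2B\},$$

which divides $B$. Then $m=\min\{2tB,1/(2t^2)\}$, so the third term of (3) vanishes. The second is at most $t^2B/b^2\le4t^4B$. The first is either 0 or $2t^4B$.

(b) If $tb<1$, then $m>tB\ge1/t$, and the second term of (3) is $t^2B/b^2>t^4B$. If $tb\ge1$, then either $t^2m\ge1$, or $b>t^2B$ and the first term exceeds $t^4B$. Finally, $R_t(B,1)=R_t(1,B)=1$. Apply Theorem 3.2 and the monotonicity of $R_t$ in $t$. ∎

## B Proofs of the results in Section 4

Let $\psi$ be a possibly randomized function of $k$ examples with values in $[-1,1]$. For a list $S$ of $N\ge k$ examples, let $U_\psi(S)$ be the mean of $\psi$ over ordered $k$-tuples of distinct positions and over its random bits. We use three facts.

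1. If $S\sim D^N$, then $\mathbb EU_\psi(S)=\mathbb E_{D^k}\psi$.
2. $U_\psi$ is symmetric, and replacing $\nu N$ examples changes it by at most $2k\nu$.
3. Draw $O((dN+\log(J/\delta))/\gamma^2)$ random tuples of positions, each with its own random bits. With probability at least $1-\delta$, they estimate $U_\psi(S)$ within $\gamma$, simultaneously for all lists $S$ and for $J$ given functions $\psi$.

The third follows from Hoeffding's inequality and a union bound over the $2^{(d+1)N}$ lists. Because it holds for all lists, it is unaffected by a rounding rule that knows the tuples. Below we rescale $\delta$ by constant factors without comment.

**Proof of Lemma 4.1:** A number $v\in[-1,1]$ can be encoded by the $Q$ entries $\operatorname{sign}(v)\mathbf 1[|v|\ge i\tau]$, for $i\in[Q]$. Their mean is within $\tau$ of $v$.

(a) The condition on $\gamma$ implies $K\tau^2b\le1$. Use the inner decoder from the proof of Lemma 3.3, now with $M\ge Tb^2/(\tau\delta)$ addresses. By Markov's inequality, with probability at least $1-\delta$, at most a fraction $\tau$ of the micro-batches in each round contain an address collision.

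To answer a query $\psi$, set $c_t=2$. Let $\phi_t$ encode the estimate of $U_\psi(\hat S_j)$ from Fact 3, with accuracy $\tau$. The tuples are stored in $r$, and there are at most $2^s$ possible queries. Append a constant 1 to $\phi_t$. Its mean in (2) is at least $1-\tau\ge\tau$, so the message is nonzero.

By Fact 2, the mean of the encoding entries of $a_t$ is within $5\tau+2Kk\tau^2b$ of $\frac1m\sum_jU_\psi(S_j)$. Repeat each query for $O(Q^2\log(s/\delta))$ rounds and average. Fact 1 and Hoeffding's inequality show that all answers are valid with probability $1-O(\delta)$. No size depends on $m$. Lemma 3.1 gives the network.

(b) Use a blind program. For $c_t=1+\tau$, the weight $\operatorname{clip}(c_t-y)$ is 1 when $y=-1$ and $\tau$ when $y=+1$. For $c_t=-(1+\tau)$, it is $-1$ when $y=+1$ and $-\tau$ when $y=-1$.

Encode $\psi(x,-1)$ in rounds of the first kind and $\psi(x,+1)$ in rounds of the second, taking any random bits from the tag. The difference estimates $\mathbb E_D\psi$ up to $O(\tau)$ and sampling error. Repetition reduces the sampling error to $\tau$, as in (a). An appended constant has mean at least $\tau$ in absolute value, so the messages are nonzero.

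(c) Suppose $\tau^2m\ge128\Lambda$. Fix the ascent rounding to be the nearest grid point to an approximation of the gradient with accuracy $\tau/4$. Each coordinate of $g_S(w+\hat\epsilon)$ is then a function of $b$ examples. Query it, evaluated to accuracy $\tau/16$, and round the answer to the nearest grid point.

The mean over $m$ fresh micro-batches is within $\sqrt{2\Lambda/m}\le\tau/8$ of its expectation, except with probability $2e^{-\Lambda}$. Our rounded answer is then within

$$\frac\tau8+\frac\tau{16}+\frac\tau{16}+\frac\tau2=\frac{3\tau}4$$

of that mean. With probability at least $1-\delta$, the query algorithm thus follows mSAM under a valid rounding rule.

Suppose $\tau^2b\ge128\Lambda$. Query the population gradient at $w$ and round it. By the same estimate, the result is a valid $\hat g_j$ for all $j$ at once. The common perturbation does not depend on the current batch, so $p$ further ordinary queries give a valid descent step. The total failure probability is at most $2(m+1)pTe^{-\Lambda}\le\delta$. For SGD, omit the ascent.

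For a network, the gradient is Lipschitz on the region visited, with a constant at most exponential in a polynomial of the size and $T$. Polynomially many bits of arithmetic therefore suffice. The tag read by the final predictor can be fixed at random without changing the expected error. ∎

**Proof of Theorem 4.1:** For the converse directions, we take $Q$ to be a sufficiently large polynomial in $d/\varepsilon$. Then $Q^c\ge128\Lambda$ for any fixed $c>0$.

(a) With computed roundings, mSAM is itself an efficient PAC algorithm. Conversely, consider a PAC algorithm of size $s$ that uses $k$ examples and has error $\varepsilon$. Lemma 3.3 turns a sample $S$ of size $N=TB$ into a list $\hat S$ in which a fraction at most $\nu=K\tau^2(b+m)$ has been replaced.

Run the algorithm on the tuples of $\hat S$ given by Fact 3, with accuracy $\varepsilon$. Output the hypothesis that makes the fewest mistakes on $\hat S$. There are at most $2^s$ hypotheses. For $N=\operatorname{poly}(s/\varepsilon)$, all their empirical errors on $S$ are within $\varepsilon$ of their true errors, with probability at least $1-\varepsilon$.

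Let $\psi$ be the true error of the algorithm's output. By Facts 2 and 3, the selected hypothesis has error at most

$$U_\psi(S)+2k\nu+\varepsilon+2(\varepsilon+\nu).$$

By Fact 1, its expected error is $O(\varepsilon+k\nu)$. Since $\alpha,\mu<2$, this is $O(\varepsilon)$ for all $Q$ above a polynomial.

(b) By Lemma 4.1(c), mSAM is simulated by $b$-wise queries. These are ordinary queries to $D^b$. By [13], a query of tolerance $\gamma$ can be answered from $\operatorname{poly}(1/\gamma,1/\delta)$ samples so that the answer is valid, and two runs agree, with probability at least $1-\delta$. A union bound over the queries gives a replicable algorithm.

Conversely, consider a replicable algorithm that uses $k$ examples. Let $\pi(r)$ be the probability of its most likely output, given its random string $r$. Two runs agree with probability at most $\mathbb E\pi(r)$, so $\Pr[\pi(r)<3/4]\le4\varepsilon$.

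When $\pi(r)\ge3/4$, one $k$-wise query of tolerance $1/4$ for each output bit recovers the most likely output. The error of this output is at most $4/3$ times the algorithm's expected error given $r$. So we have a $k$-wise SQ algorithm with error at most $6\varepsilon$. Since $0<\alpha<2$, Lemma 4.1(a) applies for all $Q$ above a polynomial.

(c) Combine parts (b) and (c) of Lemma 4.1. When $\alpha=0$, the $b$-wise queries are ordinary queries. ∎

**Proof of Corollary 4.1:** (a) A set of $d+2$ uniform vectors fails to span $\mathbb F_2^d$ with probability less than $1/4$. Gaussian elimination on $d+2$ examples therefore returns $A$ with probability above $3/4$. Hence $d$ queries of order $d+2$ and tolerance $1/4$ determine $A$. Apply Lemma 4.1(a).

(b) Take $\delta=2^{-d}$ in Lemma 4.1(c), so that $\Lambda=O(d)$. If $b\le d/2$, then $m\ge2CdQ^2$. In all the stated cases, we obtain an algorithm that makes at most $2pT$ queries of order $k\le d/2$ and tolerance $\tau/16$.

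Let $D_0$ be uniform on pairs $(x,y)$. The density of $D_A^k$ with respect to $D_0^k$ is $\prod_i(1+y_i\chi_A(x_i))$. The functions $\prod_{i\in I}y_i\chi_A(x_i)$, indexed by $A$ and by nonempty $I\subseteq[k]$, are orthonormal under $D_0^k$. The Cauchy–Schwarz and Bessel inequalities give, as in [11],

$$\sum_A\big(\mathbb E_{D_A^k}\psi-\mathbb E_{D_0^k}\psi\big)^2\le2^k.\tag{6}$$

Answer every query by its mean under $D_0^k$. By (6), the fraction of sets $A$ for which some answer is invalid is at most

$$2pT\cdot256\,Q^2\cdot2^{k-d}\le512\cdot2^{-d/8}.$$

The output obtained from these answers does not depend on $A$. Its error, averaged over $A$, is at least $\frac12-2^{-d-1}$. This proves (b).

(c) Stochastic rounding maps $v$ to $\tau\lfloor v/\tau+U\rfloor$, with $U$ uniform on $[0,1)$. It is a rounding rule, so (a) holds. With a shared $U$, two values $v$ and $v'$ round differently with probability at most $Q|v-v'|$.

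SGD, SAM and per-example SAM each round at most $2pT$ scalar averages of $B$ independent terms. For per-example SAM, we include the ascent and its rounding in each term. Define a reference run that replaces each average by its expectation under $D_0$ and uses the same variables $U$. This run does not depend on $A$.

By (6) with $k=1$, some expectation along the reference run differs under $D_A$ by more than $B^{-1/2}$ for at most a fraction $4pTB/2^d\le2^{-d/4}$ of the sets $A$. Until this happens, and while the two runs agree, each true average is within $2B^{-1/2}$ of its reference value in expectation. The probability that some rounding separates the runs before then is at most $4pTQ/\sqrt B\le0.04$.

The error averaged over $A$ is therefore at least $\frac12-2^{-d-1}-2^{-d/4}-0.04$. The hypotheses force $d$ to be large, so this exceeds $0.4$. ∎
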